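\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Worst-Case Price of Not Monitoring the Backlog in Wi-Fi Offloading over a Markov Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile terminal can save cellular cost by waiting for Wi-Fi, at the expense of delay. Timers manage this tradeoff without real-time monitoring, and we determine how much can be lost by using them. The loss is a weighted sum of the mean delay per bit and the cellular cost. Coverage is a two-state Markov process with Wi-Fi availability ratio $R$, and the traffic is an arbitrary exogenous process. We propose a timer strategy that never observes the size of the backlog and, after its deadline expires, uses the cellular network until the buffer is empty. With a closed-form deadline, its loss is at most $1+1/\sqrt{2(1-R)}$ times that of every strategy that cannot foresee the coverage. The factor is exact: in the worst case over traffic and channel speed, no strategy that sees only whether its buffer is empty does better, even if it knows all statistics. The extremal traffic depends on the coverage. For traffic independent of the coverage, the exact factor is $1+1/\sqrt2$, up to an additive delay smaller than the correlation time of the channel. Timers that ignore the buffer altogether have no finite factor. The guarantees follow from an exact transient solution of the queue, valid for every trace of traffic and link rates.
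\end{abstract}

\section{Introduction}
A user moving through a city meets Wi-Fi hotspots from time to time and is covered only by the cellular network in between. Sending data at once is expensive, while waiting for the next hotspot causes delay. An offloading strategy must balance the two according to the preference of the user.

The best balance is obtained by a strategy that watches the backlog, learns the traffic and optimizes in real time. Zhou, Ye and Lee \cite{zyl} suggested that a high utility is possible without real-time monitoring and calculation. Their terminal starts a timer when it loses Wi-Fi and turns to the cellular network if the timer expires. They solved this model for Poisson arrivals of exponential frames, searched numerically for the best deadline, and compared the outcome with the two extreme deadlines, zero and infinity.

That comparison leaves the motivating question open. How far can a timer be from the best of \emph{all} strategies? Does the answer survive when the traffic is bursty and its statistics are unknown? And is there a better way to do without monitoring?

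\subsection{Our approach and contributions}
We answer these questions for the channel and the linear utility of \cite{zyl}, with delay measured per bit. The benchmark is the best adaptive strategy. It may know everything, including future traffic, as long as it cannot foresee the coverage. The \emph{price} of a class of strategies is the worst-case ratio between the least loss in the class and the loss of the benchmark. The worst case is over traffic laws, horizons and channel speeds, for a given availability ratio $R$.
\begin{enumerate}[1)]
\item For strategies that see only whether the buffer is empty, the price is exactly
\begin{equation}\label{price}
1+\frac{1}{\sqrt{2(1-R)}} .
\end{equation}
One explicit timer strategy, which uses no traffic statistics, guarantees this factor (Theorem~\ref{upper}). No strategy in the class guarantees less, even with full knowledge of the statistics (Theorem~\ref{lower}(a)). The lower bound uses traffic that depends on the coverage.
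\item If the traffic is independent of a stationary channel, the exact factor is $1+1/\sqrt2$ for every $R$, up to an additive delay smaller than the correlation time of the channel (Theorems~\ref{indep} and~\ref{lower}(b)).
\item For strategies that ignore the buffer, which include that of \cite{zyl} with any deadline, the price is infinite. A constant stream plus Poisson file arrivals suffices to show this (Theorem~\ref{open}).
\end{enumerate}
For the vehicular channel considered in \cite{zyl}, the value of (\ref{price}) is $1.85$.

Our strategy measures its deadline in unused link capacity and starts with a random phase. This makes the queue exactly solvable on every trace (Theorem~\ref{exact}). At each instant, the backlog is distributed as that of a terminal which used all its capacity, except for a random amount of the most recent cellular capacity. Such a backlog can be compared directly with that of any other strategy.

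Section~\ref{procedure} describes the model and the strategy. Section~\ref{solution} solves the queue, and Section~\ref{properties} derives the guarantees. Section~\ref{limits} gives the lower bounds. Section~\ref{applications} explains how to set the deadline, Section~\ref{related} discusses related works, and Section~\ref{conclusion} concludes.

\section{Exhaustive offloading procedure}\label{procedure}
\subsection{Queueing model}
Let $A(t)$ be the number of bits that arrive in $[0,t]$. It is nondecreasing and right-continuous, with $A(0-)=0$ and $\E A(t)<\infty$. The available Wi-Fi and cellular rates are bounded nonnegative processes $w(t)$ and $b(t)$. The environment $(A,w,b)$ is exogenous: it does not react to the strategy. Its components may be dependent and nonstationary.

A strategy sends at a rate of at most $w(t)$ via Wi-Fi and at a rate $v(t)\le b(t)$ via the cellular network. Its backlog $Q(t)\ge0$ starts from $Q(0-)=0$. We call the buffer \emph{empty at $t$} if $Q(t-)=0$. Since $Q$ jumps only upwards, these times form a closed set.

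Write $W(s,t)$, $B(s,t)$ and $V(s,t)$ for the integrals of $w$, $b$ and $v$ over $[s,t]$, and omit $s$ when it is $0$. The net input is
\[
X[s,t]=A(t)-A(s-)-W(s,t).
\]
Every strategy satisfies
\begin{equation}\label{basic}
Q(t)+V(s,t)\ge X[s,t],\qquad 0\le s\le t .
\end{equation}

Let $(\mathcal F_t)$ be a filtration to which the environment is adapted. The \emph{standard channel} \cite{zyl} is a Markov process, relative to $(\mathcal F_t)$, with two states. In state $C$ we have $(w,b)=(0,\mu_1)$, and in state $F$ we have $(w,b)=(\mu_2,0)$. The states are left at rates $r_C$ and $r_F$. We put $r=r_C+r_F$ and $R=r_C/r$, so that $1/r$ is the correlation time of the channel.

Our main guarantee needs only the following property. Let $h_z(s)$ be the length of the interval $\{t\ge s:B(s,t)\le z\}$. For constants $\mu_1>0$ and $R\in[0,1)$, and for all $s,z\ge0$,
\begin{equation}\label{H}
b(s)\le\mu_1,\qquad \E\big[h_z(s)\mid\mathcal F_s\big]\le\frac{z}{(1-R)\mu_1}\quad\text{on }\{b(s)>0\}.
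\end{equation}
The standard channel satisfies (\ref{H}). Indeed, $z/\mu_1$ seconds in state $C$ are interrupted on average by $r_Cz/\mu_1$ visits to $F$, each of mean length $1/r_F$, and $1+r_C/r_F=1/(1-R)$. The same computation allows arbitrary hotspot speeds and i.i.d.\ visit lengths of any distribution, provided that these lengths are not revealed in advance.

\subsection{Utility function}
For a horizon $H$ and a constant $T>0$, define
\[
L=\E\int_0^HQ(t)\,dt,\qquad K=\E V(H),\qquad J=L+TK .
\]
We call $J$ the \emph{loss}. The constant $T$ is the delay that the user finds as bad as paying for cellular transmission.

The utility in \cite{zyl} is $U=1-aD/\hat D-(1-a)(1-\eta)$, where $D$ is the mean delay, $\eta$ the offloading efficiency, $\hat D$ a normalizing constant and $a\in(0,1)$ the preference weight. In a stable system with arrival rate $\lambda$, the ratios $L/(\lambda H)$ and $K/(\lambda H)$ tend to the mean delay per bit and to $1-\eta$. Hence $1-U$ is proportional to the long-run loss per unit time, with
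\begin{equation}\label{T}
T=(1-a)\hat D/a .
\end{equation}
For the exponential frames of \cite{zyl}, the mean delays per bit and per frame coincide under any strategy that does not see residual frame lengths.

We distinguish three classes of strategies, all of which may use a private random seed.
\begin{enumerate}[1)]
\item An \emph{adaptive} strategy has rates that are progressively measurable for $(\mathcal F_t)$. Let $J^{\rm opt}$ be the infimum of $J$ over this class. If the traffic is independent of the channel, $\mathcal F_0$ may contain all future traffic.
\item A \emph{one-bit} strategy does not anticipate arrivals, uses Wi-Fi at full rate while the buffer is nonempty, and learns nothing further about arrivals until the buffer empties. Formally, at each time $s$ at which the buffer is empty, it has a \emph{plan} $p_s(t)$, $t\ge s$. The plan is the integral over $[s,t]$ of a rate between $0$ and $b$, and is determined by the seed, the channel and the arrivals before $s$. We require $V(s,t)=p_s(t)$ whenever the buffer is nonempty throughout $(s,t)$.
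\item An \emph{open-loop} strategy offers a cellular rate $o(t)\le b(t)$ determined by the seed and the channel alone, and uses the offered capacity whenever it has data.
\end{enumerate}
A one-bit strategy may thus react to the empty/nonempty indicator, and may even inspect the whole past whenever the buffer is empty. The strategy of \cite{zyl} is open-loop.

\subsection{Offloading procedure}
The terminal keeps a counter of the capacity that it has left unused,
\[
I(t)=W(t)+B(t)-\big(A(t)-Q(t)\big).
\]
This requires only the link rates and the amount already sent.

Let $G>0$ be a random variable with mean $\mu_1\tau$ and finite coefficient of variation $c$. We call $\tau$ the \emph{deadline}. Let $Z$ have density $\Pr\{G>z\}/\E G$, so that $\E Z=(1+c^2)\mu_1\tau/2$. Independently of the environment, draw \emph{marks} $0<y_1<y_2<\cdots$ as a stationary renewal process: $y_1$ is distributed as $Z$, and the gaps as $G$. The \emph{exhaustive strategy} starts in the first of the following two states.
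\begin{enumerate}[1)]
\item \emph{Deferred state}: use Wi-Fi only. When $I$ reaches the next mark, become active.
\item \emph{Active state}: transmit at the full available rate $w+b$. As soon as the buffer is empty, return to the deferred state.
\end{enumerate}
The main case is $c=0$, where the marks are equally spaced with a uniform phase. On the standard channel, the strategy never uses two links at once. It is a one-bit strategy, with plan $p_s(t)=\big(B(s,t)-y+I(s)\big)^+$, where $y$ is the first mark above $I(s)$.

\section{Exact solution on an arbitrary trace}\label{solution}
In this section the environment is a fixed trace, and only the marks are random.

\subsection{Embedded points}
Define
\[
\Gamma(s)=W(s)+B(s)-A(s-),\qquad Y(t)=\max_{0\le s\le t}\Gamma(s).
\]
The maximum is attained because $\Gamma$ is upper semicontinuous. The function $Y$ is continuous and nondecreasing. It is the capacity left unused by on-the-spot offloading, which never defers. Note that $Q(t-)=I(t)-\Gamma(t)$.

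Put $y_0=0$, and let $\rho_i$ be the first time at which $Y$ reaches $y_i$. If $\rho_i$ is finite, then $\Gamma(\rho_i)=y_i$. These points turn out to be the starts of the deferred periods.

\begin{lemma}\label{path}
If $y_i\le Y(t)<y_{i+1}$, then
\[
I(t)=\min\Big\{y_{i+1},\ \max_{\rho_i\le s\le t}\big[Y(s)+B(s,t)\big]\Big\},
\]
and the terminal is active at $t$ if and only if $I(t)=y_{i+1}$.
\end{lemma}

\begin{proof}
Suppose that a deferred period starts at $\rho_i$ with an empty buffer and $I=y_i$. This is true for $i=0$. During that period, $Q(t)=\max_{\rho_i\le s\le t}X[s,t]$, and therefore
\[
I(t)=\max_{\rho_i\le s\le t}\big[\Gamma(s)+B(s,t)\big].
\]
We may replace $\Gamma$ by $Y$ here, because $Y(s)=\Gamma(s')$ for some $s'\in[\rho_i,s]$, and $B(s',t)\ge B(s,t)$. The right-hand side is continuous, nondecreasing and at least $Y(t)$. So it reaches $y_{i+1}$ no later than $\rho_{i+1}$.

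From then on the terminal is active, $I$ stays at $y_{i+1}$, and $Q(t-)=y_{i+1}-\Gamma(t)$. This first vanishes at $\rho_{i+1}$, which completes the induction.
\end{proof}

\subsection{Backlog distribution and active probability}
For $z\ge0$, let
\begin{equation}\label{Qz}
Q^z(t)=\max_{0\le s\le t}\Big[X[s,t]-\big(B(s,t)-z\big)^+\Big].
\end{equation}
This is the backlog at $t$ of a terminal that never defers, except that it skips the last $z$ bits of cellular capacity before $t$. In particular, $Q^0$ is the on-the-spot backlog.

\begin{theorem}\label{exact}
For every trace and every $t$, the backlog $Q(t)$ of the exhaustive strategy has the same distribution as $Q^Z(t)$, and
\begin{equation}\label{active}
\Pr\{\text{active at }t\}=\frac{\E\,Q^G(t)-Q^0(t)}{\mu_1\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t$. We have $Q^z(t)=A(t)-W(t)-B(t)+I^z$, where
\[
I^z=\max_{0\le s\le t}\big[Y(s)+\min\{B(s,t),z\}\big].
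\]
Here $\Gamma$ has been replaced by $Y$ as before. Both $I^z$ and $I(t)$ are at least $I^0=Y(t)$.

For $u>Y(t)$, let $s_u$ be the largest $s\in[0,t]$ with $Y(s)+B(s,t)\ge u$, and put $d(u)=u-Y(s_u)$. If there is no such $s$, put $d(u)=\infty$; in that case $I^z<u$ and $I(t)<u$. Since $Y$ is nondecreasing,
\begin{equation}\label{lev1}
I^z\ge u\iff z\ge d(u).
\end{equation}
Now let $d(u)<\infty$. By Lemma~\ref{path}, $I(t)\ge u$ holds exactly when $y_{i+1}\ge u$ and $\rho_i\le s_u$. The second condition means $y_i\le Y(s_u)$. As $Y(s_u)\le Y(t)<u$, we obtain
\begin{equation}\label{lev2}
I(t)\ge u\iff\text{no mark lies in }\big(u-d(u),u\big).
\end{equation}
By stationarity, the event in (\ref{lev2}) has probability $\Pr\{Z\ge d(u)\}$. Together with (\ref{lev1}), this proves the first claim.

By Lemma~\ref{path} and (\ref{lev2}), the terminal is active exactly when some mark $u>Y(t)$, with $d(u)<\infty$, has no other mark in $(u-d(u),u)$. There is at most one such mark. Extend the marks to a stationary renewal process on the whole line. Its intensity is $1/(\mu_1\tau)$, and the gap before a typical mark is distributed as $G$. Campbell's formula and (\ref{lev1}) give
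\[
\Pr\{\text{active at }t\}=\frac1{\mu_1\tau}\int_{Y(t)}^\infty\Pr\{G\ge d(u)\}\,du=\frac{\E I^G-I^0}{\mu_1\tau}.\qedhere
\]
\end{proof}

\section{Properties of the exhaustive strategy}\label{properties}
\subsection{Mean delay and cellular cost}
The environment is now random. Starred quantities belong to an arbitrary adaptive strategy, and unstarred ones to the exhaustive strategy.

\begin{theorem}\label{upper}
Assume (\ref{H}). For every traffic process, every horizon and every adaptive strategy,
\begin{equation}\label{bi}
L\le L^*+\gamma^2\tau K^*,\qquad K\le K^*+\frac{L^*}{\tau},\qquad\text{where }\gamma=\sqrt{\frac{1+c^2}{2(1-R)}} .
\end{equation}
Consequently, the deadline $\tau=T/\gamma$ gives $J\le(1+\gamma)J^{\rm opt}$. In particular, equally spaced marks with $\tau=T\sqrt{2(1-R)}$ guarantee the factor (\ref{price}).
\end{theorem}

\begin{proof}
Fix $z\ge 0$. The times $u\in[s,t]$ with $B(u,t)>z$ carry a total cellular capacity of $(B(s,t)-z)^+$. Hence
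\[
V^*(s,t)\le\big(B(s,t)-z\big)^++\int_0^tv^*(u)\,\one\{B(u,t)\le z\}\,du .
\]
Insert this in (\ref{basic}) and maximize over $s$ to get
\begin{equation}\label{compare}
Q^z(t)\le Q^*(t)+\int_0^tv^*(u)\,\one\{B(u,t)\le z\}\,du .
\end{equation}
We integrate (\ref{compare}) over $[0,H]$ in two ways.

First integrate against $dt$. The last term contributes at most $\int_0^Hv^*(u)h_z(u)\,du$. The rate $v^*(u)$ is $\mathcal F_u$-measurable and vanishes when $b(u)=0$. So (\ref{H}) yields
\[
\E\int_0^HQ^z(t)\,dt\le L^*+\frac{zK^*}{(1-R)\mu_1}.
\]
Averaging over $z$ with the law of $Z$ and using Theorem~\ref{exact} proves the first inequality in (\ref{bi}).

Next integrate against $b(t)\,dt$. Since $\int_u^H\one\{B(u,t)\le z\}\,b(t)\,dt\le z$, we have
\[
\int_0^HQ^z(t)b(t)\,dt\le\int_0^HQ^*(t)b(t)\,dt+zV^*(H).
\]
The exhaustive strategy has $v(t)=b(t)\one\{\text{active at }t\}$. Averaging over $z$ with the law of $G$ and using (\ref{active}) gives
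\begin{equation}\label{Kbound}
K\le K^*+\frac1{\mu_1\tau}\,\E\int_0^HQ^*(t)b(t)\,dt .
\end{equation}
The second inequality in (\ref{bi}) follows from $b\le\mu_1$. Finally,
\[
J\le(1+T/\tau)L^*+(1+\gamma^2\tau/T)\,TK^*,
\]
and both coefficients equal $1+\gamma$ when $\tau=T/\gamma$.
\end{proof}

The theorem holds for every $H$, so it also holds for long-run averages. It has two further consequences. If the terminal can use the cellular network at all times, then $b\equiv\mu_1$ and (\ref{H}) holds with $R=0$, even when $\mathcal F_0$ contains the whole environment. The factor $1+1/\sqrt2$ then holds against the offline optimum of every trace. Also, for $c=0$, Lemma~\ref{path} gives $Q(t)\le Q^0(t)+\mu_1\tau$. Thus deferring causes no loss of capacity, whereas the capacity in \cite{zyl} decreases with the deadline.

\subsection{Traffic independent of the coverage}
The step $b\le\mu_1$ is tight only if the competitor holds its backlog in state $C$. Independence limits how far this can happen.

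\begin{theorem}\label{indep}
Let the standard channel be stationary and the traffic be independent of it. Equally spaced marks with $\tau=\sqrt2(1-R)T$ give
\[
J\le\Big(1+\frac1{\sqrt2}\Big)J^{\rm opt}+\frac{\E A(H)}{\sqrt2\,r}.
\]
\end{theorem}

\begin{proof}
Let $\xi(t)=\one\{\text{state }C\text{ at }t\}-(1-R)$. Then $\xi(t)+r\int_0^t\xi(s)\,ds$ is a martingale. Integration by parts gives
\[
r\,\E\int_0^HQ^*\xi\,dt=\E\int_{[0,H]}\xi\,dQ^*-\E\big[Q^*(H)\xi(H)\big].
\]
Write $Q^*=A-V^*-S^*$, where $S^*$ is the amount sent via Wi-Fi. Independence and stationarity give $\E\int\xi\,dA=0$. Also $\int\xi\,dV^*\ge0$, $\int\xi\,dS^*=-(1-R)S^*(H)$, and $-\xi(H)\le1-R$. The right-hand side is therefore at most $(1-R)\E[S^*(H)+Q^*(H)]\le(1-R)\E A(H)$.

Since $b/\mu_1=1-R+\xi$, inequality (\ref{Kbound}) becomes
\[
K\le K^*+\frac{1-R}{\tau}\Big(L^*+\frac{\E A(H)}{r}\Big).
\]
Multiply by $T$, add the first inequality in (\ref{bi}), and substitute $\tau$.
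\end{proof}

\section{Limits of strategies without monitoring}\label{limits}
Throughout this section, $R\in(0,1)$ and $\mu_1,\mu_2,T>0$ are arbitrary and fixed. The channel is standard, with availability ratio $R$. The restricted strategies may be tuned to the law of the environment. The adaptive strategies that beat them observe only the past and present.

\subsection{Open-loop strategies}
Some feedback from the buffer is necessary for any guarantee.

\begin{theorem}\label{open}
For every $\kappa$, there are a stationary channel and an independent traffic process with the following property. The long-run loss per unit time of every open-loop strategy exceeds $\kappa$ times that of some adaptive strategy. The traffic is a constant stream plus Poisson arrivals of files of unit size, with total rate below $R\mu_2$.
\end{theorem}

\begin{proof}
Let the files arrive at a small rate $\nu$, and let the stream have rate $R\mu_2-2\nu\ge R\mu_2/2$. Consider an open-loop strategy and put $\Omega=\E\int_0^Ho(t)\,dt$. The stream always supplies data, so $v\ge\min\{o,R\mu_2/2\}\ge c_0o$, where $c_0=\min\{1,R\mu_2/(2\mu_1)\}$. Hence $K\ge c_0\Omega$.

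Let $\sigma=\nu^{-1/2}$. A file arrives in $[t-\sigma,t]$ with probability $p=1-e^{-\sqrt\nu}$, independently of the channel and of $o$. Applying (\ref{basic}) on this event gives, for $t\ge\sigma$,
\[
\E Q(t)\ge p\Big(1-2\sqrt\nu-\E\int_{t-\sigma}^to(u)\,du\Big).
\]
As $p\sigma\le1$, integration yields $L+\Omega\ge p(1-2\sqrt\nu)(H-\sigma)$. Therefore
\[
\liminf_{H\to\infty}J/H\ge\min\{1,Tc_0\}\,p\,(1-2\sqrt\nu),
\]
which is of order $\sqrt\nu$, uniformly in $r$.

The adaptive strategy sends the files via the cellular network and the stream via Wi-Fi. Given the past, the service time of a file is stochastically at most one $F$ period plus the time needed, from state $C$, to accumulate $1/\mu_1$ seconds in $C$. The first two moments of this bound are bounded uniformly in $r\ge1$. The file queue is thus dominated by an M/G/1 queue, whose mean length is $O(\nu)$ by the Pollaczek--Khinchine formula. The cellular cost is $T\nu$ per unit time.

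The stream forms a stable on-off fluid queue. By a change of time scale, its mean backlog is proportional to $1/r$, so it is below $\nu$ for large $r$. The adaptive loss per unit time is then $O(\nu)$, and we let $\nu\to0$.
\end{proof}

\subsection{One-bit strategies}
We now show that the factors in Theorems~\ref{upper} (with $c=0$) and~\ref{indep} cannot be improved.

\begin{theorem}\label{lower}
Let $\beta>0$.
\begin{enumerate}[(a)]
\item There are a channel, a traffic process and a horizon for which every one-bit strategy has
\[
J>\Big(1+\frac1{\sqrt{2(1-R)}}-\beta\Big)J^{\rm opt}.
\]
The same statement holds for the long-run loss per unit time.
\item There are a stationary channel, an independent traffic process and a horizon for which every one-bit strategy has
\[
J>\Big(1+\frac1{\sqrt2}-\beta\Big)J^{\rm opt}+\frac{\E A(H)}{\beta r}.
\]
\end{enumerate}
\end{theorem}

In the construction, each file has a large part that Wi-Fi will soon have room for and a small part that it will not. An adaptive strategy pays only for the small part. A one-bit strategy could do the same if it could guess the size of the file, or find it by cheap probing. We hide the sizes, so that its transmissions are either negligible or empty the whole buffer.

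\begin{proof}
Let $\theta=1-R$ in case (a) and $\theta=1$ in case (b). Fix a small $\epsilon\in(0,1/4)$, and put $\Lambda=T/\epsilon$ and $H=\Lambda+2T$. For a large integer $n$, put
\[
\delta=\Lambda/n\le\epsilon T/2,\qquad \alpha=\theta\delta/T\le1 .
\]
Next choose integers $M\ge3/(\epsilon\alpha)$ and $q\ge5n^2/\epsilon$. A small unit of size $x_0>0$ is chosen last.

\emph{Step 1: the channel.}
In case (a), take $r_C=1/(\theta\delta)$ and $r_F=1/(R\delta)$, and start in state $C$. Let $[t_k,e_k)$ be the $k$th $C$ period. In case (b), take a stationary channel with $r=x_0^{-3}$, and put $t_k=(k-1)\delta$ and $e_k=t_{k+1}$. In both cases $B(e_k,t_{k+1})=0$ and $\E(e_k-t_k)=\theta\delta$.

Let $\mathcal E_1$ be the event that
\[
\max_{k\le n+1}|t_k-(k-1)\delta|\le\frac{\epsilon T}4,\qquad \sum_{k=1}^n(e_k-t_k)\ge(1-\epsilon)\theta\Lambda,
\]
and, in case (b), also that
\[
\Delta:=\max_{0\le s\le t\le H}\big|R\mu_2(t-s)-W(s,t)\big|\le x_0 .
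\]
In case (a), $\Pr\{\mathcal E_1\}\ge1-\epsilon$ for large $n$, by Kolmogorov's inequality. In case (b), $R\mu_2-w=\mu_2\xi$, and the martingale in the proof of Theorem~\ref{indep} has variance at most $1+rH$ on $[0,H]$. Doob's inequality gives $\E\Delta=O(r^{-1/2})=O(x_0^{3/2})$. So $\Pr\{\mathcal E_1\}\ge1-\epsilon$ for small $x_0$.

\emph{Step 2: the traffic.}
Under a reference law, with expectation $\tilde\E$, let $N,j_1,\dots,j_n$ be independent of each other and of the channel. Let $N$ be uniform on $\{1,\dots,n\}$ and $j_k$ uniform on $\{1,\dots,q^{n-k+1}\}$. Put $x_k=x_{k-1}M^{j_k}$.

The actual law has density proportional to $1/x_N$ with respect to the reference law. Under it, $(N,j_1,\dots,j_n)$ is still independent of the channel. The loss of any strategy is a fixed multiple of $\tilde\E[\hat J/x_N]$, where $\hat J=\int_0^HQ\,dt+TV(H)$.

For each $k\le N$, a file of size $(1+\alpha)x_k$ arrives at $t_k$. There is also a background stream, of rate $w(t)$ in case (a) and of rate $R\mu_2$ in case (b). For each $k\le N$, the stream pauses at $e_k$, for $x_k/\mu_2$ seconds in case (a) and for $x_k/(R\mu_2)$ seconds in case (b). This pause withholds at most $x_k$ bits.

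We have $\sum_{h=0}^{k-1}x_h\le2x_k/M$. On $\mathcal E_1$ it follows that
\begin{align}
X[t_k,t]&\ge(\alpha-2/M)x_k+x_k\one\{t\le e_k\}, && k\le N,\ t_k\le t\le H,\label{Xlow}\\
X[s,t]&\le4x_n\le Mx_n, && 0\le s\le t\le H.\label{Xup}
\end{align}

\emph{Step 3: a plan cannot guess the scale.}
Fix a one-bit strategy, its seed, and a channel path in $\mathcal E_1$. For given sizes, let \emph{run $i$} be the evolution with $N=i$, and let $\hat J_i$ be its loss. Run $i$ agrees with run $n$ before $t_{i+1}$.

Call $k$ a \emph{reset} if $k=0$, or if the buffer in run $n$ is empty at some time in $(t_k,t_{k+1}]$. For a reset $k<n$, let $s$ be the last time not after $t_{k+1}$ at which this buffer is empty, and define
\[
P_{k,l}=p_s(t_{l+1})-p_s(t_{k+1}),\qquad k<l\le n .
\]
Whether $k$ is a reset, and the values $P_{k,l}$, depend only on $x_1,\dots,x_k$.

Let $\mathcal E_2$ be the event that no $P_{k,l}$ lies in $[x_{k+1}/M,\,Mx_n]$. Always $\log_M(x_n/x_{k+1})\le2q^{n-k-1}$. So, given $x_1,\dots,x_k$, a fixed number can lie in this interval for at most $2q^{n-k-1}+3$ of the $q^{n-k}$ values of $j_{k+1}$. By a union bound, $\mathcal E_2$ fails with reference probability at most $5n^2/q\le\epsilon$.

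\emph{Step 4: the loss between two resets.}
Assume $\mathcal E_2$, and let $k<n$ be a reset. Let $l$ be the first index with $P_{k,l}>Mx_n$, and put $l=n+1$ if there is none. The plan then sends less than $x_{k+1}/M$ during $[t_{k+1},t_l]$.

Consider a run $i>k$. While the plan is followed in $[t_{k+1},t_l]$, inequalities (\ref{basic}) and (\ref{Xlow}) give $Q\ge(\alpha-3/M)x_{k+1}>0$. So the buffer does not empty, and the plan is followed up to $t_l$.

Suppose that $k<i<l$. Then (\ref{basic}) and (\ref{Xlow}), applied from $t_i$, give
\begin{align*}
Q(t)&\ge(1-\epsilon)\alpha x_i+x_i\one\{t\le e_i\}, && t_i\le t\le t_l,\\
Q(t)+V(H)&\ge(1-\epsilon)\alpha x_i, && t_l\le t\le t_l+T .
\end{align*}
Since $t_l+T\le H$, integration yields
\begin{equation}\label{wait}
\hat J_i/x_i\ge(e_i-t_i)+(1-\epsilon)\big[\alpha T+\alpha(t_l-t_i)\big].
\end{equation}

Suppose instead that $l\le i\le n$. Then the buffer is empty at some time in $(t_l,e_l]$. Otherwise the plan would give $V(s,e_l)=p_s(t_{l+1})>Mx_n$, while full use of Wi-Fi since the empty time $s$ would give $V(s,e_l)\le X[s,e_l]$, contradicting (\ref{Xup}). In particular, $l$ is a reset.

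In run $l$, apply (\ref{basic}) and (\ref{Xlow}) just before this empty time. They give $V(H)\ge x_l+(1-\epsilon)\alpha x_l$. As $e_l-t_l\le\delta+\epsilon T/2\le\epsilon T$, we obtain
\begin{equation}\label{flush}
\hat J_l/x_l\ge(e_l-t_l)+(1-\epsilon)\big[\alpha T+T\big].
\end{equation}

\emph{Step 5: summation.}
Starting from $k=0$, Step 4 covers $\{1,\dots,n\}$ by consecutive groups $\{k+1,\dots,l\}$. For a group of size $g=l-k$, the definition of $\mathcal E_1$ and the arithmetic-geometric mean inequality give
\[
T+\alpha\sum_{i=k+1}^l(t_l-t_i)\ge T+\frac{\alpha\delta g^2}2-\epsilon\alpha Tg\ge g\delta\big(\sqrt{2\theta}-\epsilon\theta\big)\ge(1-\epsilon)g\delta\sqrt{2\theta}.
\]
Only the last group can have $l=n+1$, in which case it lacks the term $T$ from (\ref{flush}). Sum (\ref{wait}) and (\ref{flush}), and use $n\alpha T=\theta\Lambda$ and $T=\epsilon\Lambda$:
\[
\sum_{i=1}^n\frac{\hat J_i}{x_i}\ge\Lambda\Big[(1-\epsilon)^2\big(2\theta+\sqrt{2\theta}\big)-\epsilon\Big].
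\]
The event $\mathcal E_1\cap\mathcal E_2$ does not involve $N$ and has reference probability at least $1-2\epsilon$. Hence every one-bit strategy satisfies
\begin{equation}\label{alg}
\tilde\E[\hat J/x_N]\ge(1-2\epsilon)\,\delta\Big[(1-\epsilon)^2\big(2\theta+\sqrt{2\theta}\big)-\epsilon\Big].
\end{equation}

\emph{Step 6: an adaptive strategy.}
When file $k$ arrives, reserve $\alpha x_k$ of its bits for the cellular network and send them as soon as possible. Send everything else via Wi-Fi.

Let $x_0\to0$ with $\epsilon,n,M,q$ fixed. All sizes are of order $x_0$, so the durations of the cellular transmissions and of the pauses tend to zero in probability. Outside these intervals, with probability tending to one, the backlog is at most $x_k$ on $[t_k,e_k)$ for $k\le N$ and is zero elsewhere. At all times it is at most $4x_N$. In case (b), $\Delta$ must be added to these bounds, and $\E\Delta=o(x_0)$. Dominated convergence gives
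\begin{equation}\label{opt}
\limsup_{x_0\to0}\tilde\E[\hat J^*/x_N]\le\tilde\E\sum_{k\le N}\frac{x_k}{x_N}\,(e_k-t_k+\alpha T)\le\frac{2\theta\delta}{1-1/M}\le\frac{2\theta\delta}{1-\epsilon}.
\end{equation}

As $\epsilon\to0$, the ratio of the bounds (\ref{alg}) and (\ref{opt}) tends to $1+1/\sqrt{2\theta}$. This proves (a) for a finite horizon. It also proves (b), because there $J$ is at least a constant times $x_0$, whereas $\E A(H)/r=O(x_0^3)$.

\emph{Step 7: long-run averages in case (a).}
Stop all traffic at $H$, and wait for the end of the first $F$ period that starts after $H$ and lasts at least $\delta$. Take $x_0$ so small that $4x_n\le\mu_2\delta$ always. By that time Wi-Fi has emptied the buffer of every one-bit strategy. Let the adaptive strategy also use Wi-Fi for anything left at $H$. Then start an independent copy of the construction, and repeat.

The blocks have i.i.d.\ lengths with finite mean. Steps 3--5 apply to each block, conditionally on the seed, the channel and the earlier traffic. Bound (\ref{opt}) holds for a whole block, since $\hat J^*/x_N$ is dominated by four times the sum of $T$ and the block length. The renewal-reward theorem gives the same ratio for long-run averages.
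\end{proof}

\section{Applications}\label{applications}
\subsection{The method to set the deadline}
The deadline needs no numerical search.
\begin{enumerate}[Step 1.]
\item Obtain $T$ from the user, either directly or through (\ref{T}).
\item Set $\tau=T\sqrt{2(1-R)}$.
\item Draw the first mark uniformly from $(0,\mu_1\tau)$, and space the others $\mu_1\tau$ apart.
\end{enumerate}
For a given $T$, the deadline does not depend on the traffic, the hotspot speeds or the speed of the user.

Exponential gaps ($c=1$) need no counter at all on the standard channel. In state $C$, a deferring terminal reaches a mark at rate $1/\tau$. In state $F$, the counter moves only when the buffer is empty, and a mark then has no effect. By memorylessness, the timer may be redrawn whenever Wi-Fi is lost. The result is the exponential timer of \cite{zyl} with one change: permission to use the cellular network ends, and a new timer starts, when the buffer empties rather than when Wi-Fi returns. With $\tau=T\sqrt{1-R}$, this change turns an unbounded worst-case ratio into at most $1+1/\sqrt{1-R}$.

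\subsection{Performance of the proposed strategy}
The vehicular example of \cite{zyl} has $1/r_C=28.42$\,s and $1/r_F=12.57$\,s, so $R\approx0.307$. Theorem~\ref{upper} gives a factor of $1.85$ with equally spaced marks and about $2.20$ with the exponential timer, for every traffic process. For independent traffic, Theorem~\ref{indep} gives a factor of $1.71$ plus the equivalent of $6.2$\,s of delay per bit. These are worst-case guarantees. For one known traffic law, a deadline tuned to that law may do better.

\section{Related works}\label{related}
Delayed offloading was evaluated on measured traces in \cite{lee,wiffler}. Mehmeti and Spyropoulos \cite{ms} analyzed a queueing model with one deadline per file. The single timer, the channel model and the utility used here come from \cite{zyl,zyl2}. These queueing analyses assume Poisson arrivals and work within a chosen family of strategies. Cheung and Huang \cite{dawn} used dynamic programming for a file transfer with a deadline. Bhuyan et al.\ \cite{spot} studied the analogous choice between spot and on-demand cloud servers, with renewal arrivals and an observed queue.

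Paying to end a wait is a form of the ski-rental problem \cite{karlin}. The closest competitive result that we know is due to Bansal et al.\ \cite{bansal}, who gave a $2$-competitive algorithm for flow time plus a uniform rejection penalty. Their scheduler sees the arrivals and can discard a job instantly at any time. Here the arrivals are hidden, and the paid link has a finite rate and is available only part of the time. Bergquist and Elmachtoub \cite{static} proved constant-factor guarantees for static against dynamic pricing in Markovian queues. We are not aware of an earlier constant-factor guarantee for an offloading timer under arbitrary traffic, or of a matching lower bound.

Our proofs build on several existing ideas. When $w\equiv0$ and $b$ is constant, the exhaustive strategy is a queue with multiple vacations. Theorem~\ref{exact} then corresponds to the decompositions of Fuhrmann and Cooper \cite{fc} and Doshi \cite{doshi}, and comparing vacations with the idle time of the ordinary queue follows Doshi's sample-path approach. Service that continues during vacations was studied for the M/M/1 queue by Servi and Finn \cite{sf}. Theorem~\ref{exact} allows both that service and the input to be arbitrary. Expression (\ref{Qz}) is a time-changed form of the rate-latency backlog of network calculus \cite{nc}. Hiding numerical information behind increments of widely separated ranges is a device familiar from online ordinal problems \cite{gst}.

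\section{Conclusion}\label{conclusion}
On a Markov channel with a linear delay-cost loss, a timer that ignores the buffer can be arbitrarily worse than an adaptive strategy. Seeing whether the buffer is empty reduces the worst-case ratio to exactly $1+1/\sqrt{2(1-R)}$, and a timer with a closed-form deadline attains it. For traffic independent of the coverage, the exact factor is $1+1/\sqrt2$ up to a bounded additive delay. We have not determined the purely multiplicative price for such traffic; our theorems place it between these two values.

\end{document}
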